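\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.4in, bottom=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Aut}{Aut}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Second-order asymptotics of extremal-weight subgraphs]{Second-order asymptotics of extremal-weight subgraphs with independent log-concave weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
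Put i.i.d.\ symmetric weights on the edges of a complete graph and look for the heaviest copy of a given graph. For Gaussian or two-sided exponential weights, the union bound and the value suggested by pruning light edges agree to first order, but not to second order. We ask which of them is right. For log-concave weights with a doubling rate function, and balanced graphs whose number of copies is superexponential in their number of edges, we show that the union bound has to be corrected by the logarithm of a ballot-type probability. For spanning graphs of bounded degree with isomorphic components, we estimate this correction by counting the blocks left after a few edges are deleted. With two-sided exponential weights, this gives the second-order term explicitly for all such graphs, balanced or not. With Gaussian weights, pruning is right for Hamilton cycles, the union bound is right for their squares, and for factors of $k$-cycles the answer moves from the latter to the former as $k$ grows from $\sqrt{\log n}$ to $\log n$.
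\end{abstract}

\maketitle

\section{Introduction}

Optimisation over randomly weighted complete graphs is best understood for nonnegative costs, with Frieze's theorem on spanning trees \cite{F} and Aldous's theorem on assignments \cite{A} as the model results. When the weights are symmetric and unbounded, the optimum is governed by their tails. Its leading term was found for the assignment problem by Mordant and Segers \cite{MS} and by Lifshits and Tadevosian \cite{LT}. Cheng, Liu, Tkocz and Xu \cite{CLTX} found it for matchings, spanning trees, Hamilton cycles, paths and copies of a fixed balanced graph. Their upper bound is a union bound with Chernoff's inequality. Their lower bound comes from \emph{pruning}: all edges below some level are discarded, and a threshold theorem finds the structure among the remaining ones.

The two bounds match to first order, and \cite{CLTX} leaves open the refinement of the error term. For Gaussian and for exponential weights, they differ by a relative amount of order $\log\log n/\log n$. Which of the two is right at that order? Better threshold theorems cannot decide this, because the gap is still there if one prunes exactly at the first moment threshold.

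In this note we show that either one can be right, and that every intermediate position occurs. We prove a general formula for balanced graphs of arbitrary size, and then evaluate it for spanning graphs of bounded degree with isomorphic components. What matters there is how easily the graph falls apart into blocks.

\section{Results}

Let $X$ be a random variable, let $\Lambda(t)=\log\E e^{tX}$ and let $\Lambda_*$ be the Legendre transform of $\Lambda$. We call $X$ \emph{admissible} if it has an even log-concave density, $\Lambda_*$ is finite, and $\Lambda_*(2t)=O(\Lambda_*(t))$ as $t\to\infty$. Densities proportional to $e^{-|t|^p/p}$, $p\geq1$, are examples. The case $p=2$ is the standard Gaussian, and we refer to $p=1$ simply as \emph{exponential}.

The edges of $K_n$ carry independent copies of $X$. Let $H=H_n$ be a subgraph of $K_n$ without isolated vertices, with edge set $E$ of size $\ell\geq1$, and let $W_n$ be the largest total weight of a copy of $H$ in $K_n$. For $F\subseteq E$, let $N(F)$ be the number of copies in $K_n$ of the graph formed by $F$, with $N(\emptyset)=1$. For $u\in\R^E$, write $u(F)=\sum_{e\in F}u_e$. We set
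\[
\mu=\frac{\log N(E)}{\ell},\qquad x=\Lambda_*^{-1}(\mu),\qquad \lambda=\Lambda_*'(x),\qquad \omega=\lambda\sqrt{\Lambda''(\lambda)},
\]
and assume throughout that $\mu\to\infty$. This is automatic for bounded degrees. For Gaussian weights $x=\lambda=\omega=\sqrt{2\mu}$. For exponential weights $\Lambda(t)=-\log(1-t^2)$, so
\begin{equation}\label{eq:exp}
x=\mu+\log\mu+O(1),\qquad 1-\lambda\sim1/\mu,\qquad \omega\sim\mu.
\end{equation}

The union bound gives the value $\ell x$. Pruning suggests the value $\ell x'$, where $\p{X>x'}=e^{-\mu}$, since at the level $x'$ the expected number of surviving copies is one. When $\omega\to\infty$, we have (see Lemma \ref{lm:tilt})
\begin{equation}\label{eq:gap}
\ell x'=\ell x-\lambda^{-1}\big(\ell\log\omega+O(\ell)\big).
\end{equation}

We say that $H$ is \emph{balanced} if, for a constant $K\geq0$ independent of $n$,
\[
\mu|F|\leq\log N(F)+K\ell\qquad\text{for all }F\subseteq E.
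\]
For a fixed graph this is the usual notion. Put
\[
\xi=\lambda X-\Lambda(\lambda)=\mu+\lambda(X-x),
\]
so that $\E e^\xi=1$. Let $\Xi\in\R^E$ have independent coordinates with the \emph{tilted law} of $\xi$, defined by $\E\varphi(\Xi_e)=\E e^\xi\varphi(\xi)$. This law has mean $\mu$ and standard deviation $\omega$. For $t\geq0$, let
\[
\cK_t=\left\{u\in\R^E:\ \begin{aligned}&u(F)\leq\log N(F)+(K+t)\ell\ \text{ for all }F\subseteq E,\\ &u(E)\geq\log N(E)-(K+t)\ell\end{aligned}\right\},
\]
and define the \emph{ballot probability} $\pi=\p{\Xi\in\cK_1}$. It is the chance that the tilted weights nearly attain the union bound for $H$ while nearly obeying it for every subgraph of $H$.

\begin{theorem}\label{thm:ballot}
Let $X$ be admissible and let $H$ be balanced with $\mu\to\infty$. Then
\[
W_n=\ell x-\lambda^{-1}\Big(\log\frac1\pi+O(\ell\log\log\mu)\Big),\qquad\text{w.h.p.}
\]
If $\ell\to\infty$, the lower bound on $W_n$ holds with $O(\ell)$ in place of $O(\ell\log\log\mu)$.
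\end{theorem}

Here w.h.p.\ means with probability tending to $1$ as $n\to\infty$. No bound on the degrees is assumed. The union bound corresponds to $\pi=1$ and, by \eqref{eq:gap}, pruning corresponds to $\pi=\omega^{-\ell}$. For Gaussian and exponential weights $\log\omega$ has order $\log\mu$, so the error is negligible compared with the gap.

We turn to the evaluation of $\pi$. Call $H$ a \emph{bounded-degree factor} if it has $n$ vertices, its degrees are at most a constant $\Delta$, and its components are isomorphic to each other. The components may grow with $n$, and in particular $H$ may be connected. A \emph{block} of a graph is a maximal $2$-connected subgraph or a bridge, and $b(G)$ is the number of blocks of $G$. Define
\[
\beta(t)=\max_{D\subseteq E}\big\{b(H-D)-t|D|\big\},\qquad t>0.
\]
This is the number of blocks when edges may be deleted at price $t$ each. It is nonincreasing and lies between $0$ and $\ell$.

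\begin{theorem}\label{thm:blocks}
Let $X$ be admissible and let $H$ be a balanced bounded-degree factor. Then
\[
\int_{(\log n)/\omega}^{\log n}\beta(t)\frac{dt}{t}-O(n\log\log\log n)\ \leq\ \log\frac1\pi\ \leq\ \int_1^\omega\beta(t)\frac{dt}{t}+O(n).
\]
If $H$ is edge-transitive, then $\log\frac1\pi$ equals the left integral up to $O(n\log\log\log n)$.
\end{theorem}

For exponential weights the two integrals agree up to $O(n)$, and balance is not needed.

\begin{theorem}\label{thm:exp}
Let $X$ be exponential and let $H$ be any bounded-degree factor, with $\kappa$ components. Then
\[
W_n=(n-\kappa)\log n+\int_1^{\log n}\big(\ell-\beta(t)\big)\frac{dt}{t}+O(n\log\log\log n),\qquad\text{w.h.p.}
\]
\end{theorem}

In the Gaussian case we record the answer as a number $\theta$, with $\theta=0$ for the union bound and $\theta=1$ for pruning.

\begin{corollary}\label{cor:gauss}
Let $X$ be standard Gaussian. We have
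\[
W_n=\ell\sqrt{2\mu}-\ell\,\frac{\theta\log\log n+O(\log\log\log n)}{2\sqrt{2\mu}},\qquad\text{w.h.p.,}
\]
in each of the following cases.
\begin{enumerate}[(a)]
\item $H$ is a fixed balanced graph with $\kappa$ components, and $\theta=\kappa/\ell$.
\item $H$ is a spanning union of disjoint copies of a fixed connected graph $H_0$ which maximises $|E(J)|/(|V(J)|-1)$ among its subgraphs $J$ with an edge, and $\theta=b(H_0)/|E(H_0)|$.
\item $H$ is a spanning tree of bounded degree, and $\theta=1$.
\item $H$ is a spanning union of disjoint $k$-cycles, $3\leq k\leq n$, and
\[
\theta=\frac1k+\min\{1,(2\gamma-1)_+\},\qquad\text{where }\ \gamma=\frac{\log k}{\log\log n}.
\]
\item $H$ is spanning, balanced, $3$-connected and of bounded degree, and $\theta=0$. In this case $O(\log\log\log n)$ can be replaced by $O(1)$.
\end{enumerate}
In particular, for fixed $d\geq3$ and every $d$-regular $d$-connected $H$ on $n$ vertices,
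\[
W_n=n\sqrt{d\log n}+O\big(n/\sqrt{\log n}\big),\qquad\text{w.h.p.}
\]
\end{corollary}

The last formula covers the square of a Hamilton cycle and the two-dimensional torus. By (d), it fails for $d=2$.

A few special cases are known or easy. In a matching, a tree or a Hamilton cycle, each edge can be charged to its own vertex, and the heaviest edges at the vertices give the upper bound with $\theta=1$. Case (a) is the logarithmic correction of the random energy model. Finer results in related settings are due to Bhamidi, Dey and Nobel \cite{BDN} for Gaussian submatrices, and to Bolthausen and Kistler \cite{BK} for nonhierarchical random energy models. For uniform costs, Frieze, Pegden and Sorkin \cite{FPS} found the limit law for fixed strictly balanced graphs. We are not aware of earlier second-order results for general growing graphs.

\section{Proofs}

\subsection{Overview.}
Correcting a first moment by a ballot probability goes back to Bramson's work on branching Brownian motion \cite{B}. Here there is one barrier for each subgraph. For the lower bound on $W_n$, we plant a random point of a convex body, shifted by its conditional entropies. A second moment computation, as in work on spread measures \cite{FKNP,MNSZ}, finds such a copy with probability $e^{-O(\ell)}$. Concentration then boosts this probability, as in Frieze's argument \cite{F2}. For factors, the convex body is compared with the spanning forest polytope, whose size at every scale is found in Lemma \ref{lm:polytope}.

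We write $c,C$ for positive constants which may change from line to line. They, and the implied constants, depend only on the law of $X$, on $K$ and, where relevant, on $\Delta$ or the fixed graph. We take $n$ large. The unit balls of the $\ell_1$ and $\ell_2$ norms are $B_1$ and $B_2$.

\subsection{The tilted law.}
The set where $\Lambda$ is finite is open, as for every log-concave density, so $\Lambda'(\lambda)=x$. Let $\rho$ be the density of the tilted law and put $\psi=-\log(\omega\rho)$. The density of $\xi$ itself is
\[
q(u)=e^{-u}\rho(u)=\omega^{-1}e^{-u-\psi(u)}.
\]
It is unimodal with a mode at $u_*=\mu-\lambda x$, the value of $\xi$ when $X=0$.

\begin{lemma}\label{lm:tilt}
We have $\mu\leq\lambda x\leq C\mu$ and $c\leq\omega\leq C\mu$. The function $\psi$ is convex, it is at most $C$ on $[\mu-c\omega,\mu+c\omega]$, and
\[
\psi(u)\geq\max\big\{0,\ c|u-\mu|/\omega-C,\ u_*-u\big\}.
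\]
If $\omega\to\infty$, then \eqref{eq:gap} holds.
\end{lemma}

\begin{proof}
A log-concave density with mean $0$ and variance $1$ is at most $1$, is at least $c$ on $[-c,c]$, and is at most $Ce^{-c|u|}$ (see \cite[Section 5]{LV}). This gives all the claims about $\psi$ except the last, which follows from $\rho(u)\leq e^uq(u_*)\leq e^{u-u_*}/\omega$.

Next, $\lambda x=\mu+\Lambda(\lambda)\geq\mu$, and $\lambda x\leq\Lambda_*(2x)-\Lambda_*(x)\leq C\mu$ by convexity. Integrating $q$ over $[\mu-c\omega,\mu-c\omega/2]$ gives $e^{-\mu+c\omega/2}\leq C$, so $\omega\leq C\mu$. Since $u_*\leq0$, the function $q$ is nonincreasing on $[\mu-1,\mu]$. Thus $\rho\geq\rho(\mu)/e\geq c/\omega$ on that interval, and $\omega\geq c$. Finally, $\p{\xi>u}$ has order $e^{-u}/\omega$ for $|u-\mu|\leq c\omega/2$, which gives \eqref{eq:gap}.
\end{proof}

Call $u^0\in\cK_0$ an \emph{anchor} if, for constants $c_0,C_0>0$, we have $\psi\leq C_0$ on each interval $[u^0_e-c_0\omega,u^0_e+c_0\omega]$. We decrease $c_0$ so that $c_0\omega\leq\mu/4$. If $H$ is balanced, then $\mu\1$ is an anchor, and we always use this one in that case. Given an anchor, let
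\[
\cC_t=\Big\{u\in\cK_t:\ \sum_e\psi(u_e)\leq(C_0+t)\ell\Big\},\qquad\cC=\cC_1,\qquad Q=[-c_0\omega,c_0\omega]^E.
\]
These sets are convex, and Lemma \ref{lm:tilt} gives
\begin{equation}\label{eq:incl}
u^0+[-c,c]^E\ \subseteq\ \cK_1\cap(u^0+Q)\ \subseteq\ \cC\ \subseteq\ \mu\1+C\omega\ell B_1.
\end{equation}

\begin{lemma}\label{lm:vol}
If there is an anchor, then
\[
\log\pi=\log\vol\cC-\ell\log\omega+O(\ell),
\]
and $\p{\Xi\in\cK_t}\leq(Ct)^\ell\pi$ for all $t\geq1$.
\end{lemma}

In particular, increasing the constant $K$ changes $\log\pi$ by only $O(\ell)$.

\begin{proof}
The density of $\Xi$ is $\omega^{-\ell}\exp(-\sum\psi(u_e))$, so $\pi\geq e^{-C\ell}\omega^{-\ell}\vol\cC$. Since $u^0\in\cC_0$, convexity gives $\cC_t-u^0\subseteq t(\cC-u^0)$ for $t\geq1$. Splitting $\cK_t$ according to the integer part $j$ of $\ell^{-1}\sum\psi(u_e)$, we get
\[
\p{\Xi\in\cK_t}\leq\omega^{-\ell}\sum_{j\geq0}e^{-j\ell}\vol\cC_{t+j}
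\leq\omega^{-\ell}t^\ell\vol\cC\sum_{j\geq0}\big((1+j)e^{-j}\big)^\ell.
\]
The last sum is at most $3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ballot}}
Apply the map $X\mapsto\xi$ to every weight. An injection $\sigma\colon V(H)\to[n]$ then has the \emph{profile} $\xi^\sigma=(\xi_{\sigma(e)})_{e\in E}$, and
\begin{equation}\label{eq:lin}
\lambda(W_n-\ell x)=\max_\sigma\xi^\sigma(E)-\log N(E).
\end{equation}
The first three steps below work for any anchor.

\emph{Step 1: the upper bound.} By \eqref{eq:incl} and Lemmas \ref{lm:tilt} and \ref{lm:vol}, we have $\log(1/\pi)\leq t\ell$ with $t=C\log\mu$. Since $\E e^\xi=1$, Markov's inequality and a union bound show that, with probability at least $1-2^\ell e^{-t\ell}$, every copy of every $F\subseteq E$ has $\xi$-weight at most $\log N(F)+t\ell$. Put
\[
z=\log N(E)+\log\pi+2\ell\log t.
\]
On that event, every profile with sum at least $z$ belongs to $\cK_t$. Fix one injection for each copy of $H$. The expected number of these injections whose profile is in $\cK_t$ and has sum at least $z$ is at most
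\[
N(E)e^{-z}\,\p{\Xi\in\cK_t}\leq(C/t)^\ell\to0.
\]
So the maximum in \eqref{eq:lin} is w.h.p.\ less than $z$.

\emph{Step 2: the planted profile.} Let $V_F$ be the $|F|$-dimensional volume of the projection of $\cC$ onto $\R^F$, with $V_\emptyset=1$. If $S$ is a section of $\cC$ obtained by fixing the coordinates in $F$, then
\begin{equation}\label{eq:RS}
V_F\vol_{\ell-|F|}S\leq2^\ell\vol\cC.
\end{equation}
This is a weak form of an inequality of Rogers and Shephard \cite{RS}. It holds because $\frac12(S+\cC)\subseteq\cC$ has a projection of volume $2^{-|F|}V_F$, and each of its fibres contains a translate of $\frac12S$.

Let $U$ be uniform on $\cC$. By \eqref{eq:RS}, its marginal $U_F$ has density at most $2^\ell/V_F$. Order $E$ arbitrarily and let $h_e$ be the differential entropy of $U_e$ conditioned on the earlier coordinates. By the chain rule, and since conditioning decreases entropy, the sum $h(F)$ is at most the entropy of $U_F$, with equality for $F=E$. Thus
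\[
h(F)\leq\log V_F,\qquad h(E)=\log\vol\cC.
\]
The last inclusion in \eqref{eq:incl} gives $V_F\leq(2C\omega\ell)^{|F|}/|F|!\leq\omega^{|F|}e^{2C\ell}$. The first one, with \eqref{eq:RS} for a section through $u^0$, gives $V_{E\setminus F}\leq e^{C\ell}\vol\cC$. As $h(F)=h(E)-h(E\setminus F)$, we conclude that
\begin{equation}\label{eq:h}
-C\ell\leq h(F)\leq|F|\log\omega+C\ell\qquad\text{for all }F\subseteq E.
\end{equation}
Let $s_e$ be the point of $[0,c_0\omega/2]$ nearest to $\log\omega-h_e$. Apply \eqref{eq:h} to the set of edges where we round up and to the set where we round down. Since $\log\omega\leq c_0\omega/2+C$, we get
\[
\sum_e|s_e-(\log\omega-h_e)|\leq C\ell.
\]

Define $Z=\frac12U+\frac12(u^0-2s)$. We have $Z+s\in\cK_1$, and $\psi$ is convex. With Lemma \ref{lm:vol}, this shows that every value of $Z$ satisfies
\begin{align}
\sum_e\psi(Z_e)&\leq C\ell,\label{eq:Z1}\\
Z(F)&\leq\log N(F)+\log V_F-|F|\log\omega+C\ell\quad\text{for all }F\subseteq E,\label{eq:Z2}\\
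Z(E)&\geq\log N(E)+\log\pi-C\ell.\label{eq:Z3}
\end{align}
The density $g_F$ of $Z_F$ is at most $4^\ell/V_F$. By \eqref{eq:Z1}, \eqref{eq:Z2} and $\psi\geq0$,
\begin{equation}\label{eq:ratio}
\frac{g_F(u)}{\prod_{e\in F}q(u_e)}\leq e^{C\ell}N(F),\qquad u\in\R^F.
\end{equation}

\emph{Step 3: the second moment.} Let $L_\sigma=g_E(\xi^\sigma)/\prod_eq(\xi^\sigma_e)$ and let $L$ be the average of $L_\sigma$ over all injections, so that $\E L=1$. For two injections, put $F=\{e:\sigma(e)\in\sigma'(E)\}$. Integrating first over the weights of $\sigma(E\setminus F)$ and using \eqref{eq:ratio}, we obtain
\[
\E L_\sigma L_{\sigma'}\leq e^{C\ell}N(F).
\]
Fix $\sigma'$ and $F_0\subseteq E$, and let $\sigma$ be uniform. Then $\sigma(F_0)$ is uniform among $N(F_0)$ copies, at most $2^\ell$ of which lie in $\sigma'(E)$. Hence $F=F_0$ with probability at most $2^\ell/N(F_0)$. Summing over $F_0$ gives $\E L^2\leq4^\ell e^{C\ell}$. Let $A$ be the event that some profile lies in the support of $Z$. By the Cauchy--Schwarz inequality, $\p{A}\geq\p{L>0}\geq e^{-C\ell}$.

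\emph{Step 4: concentration.} Write the weights as $T(Y_f)$, $f\in E(K_n)$, where the $Y_f$ are independent with density $\frac12e^{-|y|}$ and $T$ is odd and increasing. We regard $A$ as a set of vectors $Y$. Talagrand's inequality \cite{T}, in Maurey's form \cite{M}, states that
\[
\p{Y\notin A+6\sqrt RB_2+9RB_1}\leq e^{-R}/\p{A},\qquad R>0.
\]
Take $R=C\ell+R_0$ with $R_0\to\infty$. Then w.h.p.\ there are a vector $Y'$ and an injection $\sigma$ such that the profile of $\sigma$ under $Y'$ is a possible value of $Z$ and
\begin{equation}\label{eq:l1}
\sum_{e\in E}|Y_{\sigma(e)}-Y'_{\sigma(e)}|\leq6\sqrt{R\ell}+9R\leq C(\ell+R_0).
\end{equation}
It remains to bound the weight which this copy loses when $Y'$ is replaced by $Y$.

On $[0,\infty)$, the function $T^{-1}(a)=-\log(2\p{X>a})$ is convex, so $T$ is concave there. Let $v=T^{-1}(x/4)$. By Chernoff's inequality and admissibility, $v\geq\Lambda_*(x/4)-\log2\geq c\mu$. So $\eta=T(v)/v$ satisfies $\lambda\eta\leq C$. Outside $[-v,v]$ the slope of $T$ is at most $\eta$, whence
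\[
T(y')-T(y)\leq\eta|y'-y|+x/2\qquad\text{for all }y,y'.
\]
If $y'\geq v$, then $T(y')-T(y)\leq3\eta|y'-y|$. Indeed, for $y\geq0$ this follows from concavity, and for $y<0$ we have $x/2=2\eta v\leq2\eta|y'-y|$.

Call an edge $e$ \emph{low} if $Y'_{\sigma(e)}<v$, that is, if $Z_e-u_*<\lambda x/4$. Since $u^0=\mu\1$,
\[
Z_e-u_*=\tfrac12\lambda x+\tfrac12(U_e-u_*)-s_e,\qquad s_e\leq\mu/8\leq\lambda x/8.
\]
Thus a low edge has $\psi(U_e)\geq u_*-U_e>\lambda x/4$. As $U\in\cC$, there are at most $C\ell/(\lambda x)$ low edges. With \eqref{eq:l1}, we get
\begin{equation}\label{eq:loss}
\lambda\sum_{e\in E}\big(T(Y'_{\sigma(e)})-T(Y_{\sigma(e)})\big)\leq C(\ell+R_0).
\end{equation}
By \eqref{eq:lin} and \eqref{eq:Z3}, w.h.p.\ $\lambda(W_n-\ell x)\geq\log\pi-C(\ell+R_0)$. We choose $R_0=\log\log\mu$, or $R_0=\ell$ when $\ell\to\infty$.\hfill$\square$

\subsection{The spanning forest polytope.}
For $F\subseteq E$, let $r(F)$ be the size of a maximal forest in $F$. Let $\cB\subseteq\R^E$ be the convex hull of the indicator vectors of the maximal forests of $H$. By Edmonds' theorem \cite{E},
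\[
\cB=\{u:\ u(F)\leq r(F)\text{ for all }F\subseteq E,\ u(E)=r(E)\}.
\]
For bounded $S\subseteq\R^E$, let $M(S)$ be the number of cubes $z+[0,1)^E$, $z\in\mathbb{Z}^E$, which meet $S$. We shall use the elementary bounds
\begin{equation}\label{eq:M}
\begin{gathered}
\vol S\leq M(S)\leq\delta^{-\ell}\vol(S+[-\delta,\delta]^E),\qquad0<\delta\leq1,\\
M(S+t\ell B_1)\leq(Ct)^\ell M(S),\qquad t\geq1.
\end{gathered}
\end{equation}

It is well known that $\cB$ has dimension $\ell-b(H)$ (see, for instance, \cite{FS}). The next lemma is a version of this fact which holds uniformly over all scales.

\begin{lemma}\label{lm:polytope}
For every graph $H$ with $\ell$ edges and degrees at most $\Delta$, and every $y\geq1$,
\[
\log M(y\cB)=\int_1^y\big(\ell-\beta(t)\big)\frac{dt}{t}+O(\ell),
\]
where the implied constant depends only on $\Delta$.
\end{lemma}

The formula extends trivially to $y\geq c$. Multiplying $y$ by a constant changes its right side by $O(\ell)$.

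\begin{proof}
\emph{The upper bound.} Let $J=\lfloor\log_2y\rfloor$ and, for $1\leq j\leq J$, let $D_j$ attain the maximum in $\beta(2^j)$. Then $\beta(2^{j-1})-\beta(2^j)\geq2^{j-1}|D_j|$, so
\[
\sum_{j=1}^J2^j|D_j|\leq2\ell.
\]
We count the vectors $z=\lfloor u\rfloor$ with $u\in y\cB$. The \emph{slack} of a set $F\subseteq E$ is the nonnegative integer $\lfloor yr(F)\rfloor-z(F)$. The rank is additive over blocks, so the slacks of the blocks of $H-D_j$ sum to at most
\[
yr(E)-u(E\setminus D_j)+\ell=u(D_j)+\ell\leq y|D_j|+\ell.
\]
The slack of a single edge is at most $y$.

Build a basis of $\R^E$ greedily from indicator vectors. Start with the blocks of $H-D_J$, add as many blocks of $H-D_{J-1}$ as linear independence allows, continue down to $H-D_1$, and finish with single edges. Let $j_i$ be the level at which the $i$th set was chosen, with level $0$ for the last stage, and let $a_i$ be its slack. The numbers $a_1,\dots,a_\ell$ determine $z$, and
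\[
\sum_i\frac{2^{j_i}a_i}{y}\leq\ell+\sum_{j=1}^J2^j\Big(|D_j|+\frac{\ell}{y}\Big)\leq5\ell.
\]
Therefore
\[
M(y\cB)\leq e^{5\ell}\prod_i\sum_{a\geq0}e^{-2^{j_i}a/y}\leq e^{5\ell}\prod_i\frac{2y}{2^{j_i}}.
\]
For $1\leq j\leq J$, at least $b(H-D_j)\geq\beta(2^j)$ sets have level at least $j$, because blocks are edge-disjoint. So
\[
\log2\sum_ij_i\geq\log2\sum_{j=1}^J\beta(2^j)\geq\int_1^y\beta(t)\frac{dt}{t}-\ell,
\]
which proves the upper bound.

\emph{The lower bound.} An \emph{angle} is a pair $\alpha=\{e,e'\}$ of edges with a common vertex, its \emph{apex}. Angles are the edges of the line graph, and there are at most $\Delta\ell$ of them. Let $I_\alpha$ be the segment from $0$ to $\1_e-\1_{e'}$, with either choice of sign.

Delete the vertices of $H$ one at a time in some order, and let $H_v$ be the graph just before $v$ is deleted. Group the edges of $H_v$ at $v$ according to the component of $H_v-v$ which they enter. Over all $v$, these groups partition $E$. Choosing one edge from each group always gives a maximal forest, as we see by putting the vertices back in reverse order. Hence $\cB$ contains the Minkowski sum of the simplices $\conv\{\1_e:e\in G\}$ over the groups $G$.

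Call an angle \emph{active} if it lies within a group. Equivalently, its two edges lie in one block of $H_v$, where $v$ is its apex. A group contains at most $\Delta^2$ angles, so $\cB$ contains a translate of $\Delta^{-2}\sum_{\alpha\text{ active}}I_\alpha$. Now let the order be random, and let $p_\alpha$ be the probability that $\alpha$ is active. By convexity, $\cB$ contains a translate of $\Delta^{-2}\sum_\alpha p_\alpha I_\alpha$. If $\mathcal{F}$ is a forest in the line graph, the integer vectors $\1_e-\1_{e'}$ of its angles are linearly independent. Their integer combinations, after any common translation, lie in distinct unit cubes. Thus
\begin{equation}\label{eq:zono}
M(y\cB)\geq\prod_{\alpha\in\mathcal{F}}\big(1+\lfloor yp_\alpha/\Delta^2\rfloor\big)\geq(2\Delta^2)^{-\ell}\prod_{\alpha\in\mathcal{F}}(1+yp_\alpha).
\end{equation}

Choose the law of the order to maximise $\sum_\alpha\log(1+yp_\alpha)$, where the sum is over all angles. As in the convex programme of Eisenberg and Gale \cite{EG}, give $\alpha$ the \emph{price} $w_\alpha=y/(1+yp_\alpha)$. Differentiating towards any deterministic order shows that, for that order,
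\begin{equation}\label{eq:price}
\sum_{\alpha\text{ active}}w_\alpha\leq\sum_\alpha p_\alpha w_\alpha\leq\Delta\ell.
\end{equation}

We apply this to the following order. At each step, take a most expensive angle which lies within a block of the current graph, and delete its apex. When no such angle is left, continue arbitrarily. The chosen angles are active. Their prices do not increase, since deleting a vertex only splits blocks. If $\tau(t)$ of them have price above $t$, then $\int_0^\infty\tau(t)\,dt\leq\Delta\ell$ by \eqref{eq:price}.

Let $k(t)$ be the number of components of the graph on $E$ formed by the angles of price at most $t$. The first $\tau(t)$ steps remove a set $D$ of at most $\Delta\tau(t)$ edges. After them, every angle within a block has price at most $t$, so each block of $H-D$ lies in one of these components. Consequently, for $t\geq1$,
\[
k(t)\leq b(H-D)+|D|\leq\beta(t)+2\Delta t\,\tau(t).
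\]
Let $\mathcal{F}$ be the cheapest maximal forest of the line graph, given by Kruskal's algorithm. It has $\ell-k(t)$ angles of price at most $t$, and so
\[
\sum_{\alpha\in\mathcal{F}}\log\frac{y}{w_\alpha}=\int_0^y\big(\ell-k(t)\big)\frac{dt}{t}\geq\int_1^y\big(\ell-\beta(t)\big)\frac{dt}{t}-2\Delta^2\ell.
\]
Since $y/w_\alpha=1+yp_\alpha$, the lower bound follows from \eqref{eq:zono}.
\end{proof}

We next compare $\cB$ with the sets $\cK_t$. For a bounded-degree factor we have $n/2\leq r(E)\leq\ell\leq\Delta n/2$, and we put $m=\log N(E)/r(E)$.

\begin{lemma}\label{lm:count}
Let $H$ be a bounded-degree factor. Then $m=\log n+O(1)$ and, if the constant $K$ is large enough,
\[
m\cB\subseteq\cK_0,\qquad\cK_1\subseteq m\cB+C\ell(\log m)B_1.
\]
If $r(E)|F|/\ell\leq r(F)+1$ for all $F\subseteq E$, then $H$ is balanced.
\end{lemma}

\begin{proof}
View $F\subseteq E$ as a graph on $n$ vertices. It has $k=n-r(F)$ components, and $N(F)=n!/|\Aut F|$. Exploring each component from a root shows that $|\Aut F|\leq n^k\Delta^n$.

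For the opposite bound, ignore the components with more than $\log n$ vertices, of which there are at most $n/\log n$. Let the others have isomorphism types with $v_i$ vertices and multiplicities $k_i$. There are at most $(\log n)^{\Delta v}$ types with $v\leq\log n$ vertices, so the numbers $z_i=(2(\log n)^\Delta)^{-v_i}$ sum to at most $1$. Using $j!\geq a^je^{-a}$ for $a>0$, we get
\[
|\Aut F|\geq\prod_ik_i!\geq\prod_i(nz_i)^{k_i}e^{-nz_i}\geq n^k\big(2e^2(\log n)^\Delta\big)^{-n}.
\]
For $F=E$ all components are isomorphic, and $|\Aut F|\geq k!\geq n^ke^{-n}$. It follows that $m=\log n+O(1)$ and
\[
mr(F)-C\ell\leq\log N(F)\leq mr(F)+C\ell\log m.
\]
The left inequality gives the first inclusion. It also gives the claim about balance, since $\mu=mr(E)/\ell$.

Let $u\in\cK_1$. With $a=C\ell\log m$, we have $u(F)\leq mr(F)+a$ for all $F$, and $u(E)\geq mr(E)-a$. We use two standard facts about the submodular polyhedron $P=\{w:w(F)\leq mr(F)\text{ for all }F\}$ (see \cite{E,Fu}). First,
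\[
\max\{w(E):w\in P,\ w\leq u\}=\min_F\{mr(F)+u(E\setminus F)\}.
\]
Second, every $w\in P$ is dominated coordinatewise by some $w'\in m\cB$. For a maximiser $w$, we obtain $\|u-w\|_1\leq a$ and $\|w'-w\|_1\leq2a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blocks}}
By Lemma \ref{lm:vol}, we may enlarge $K$ so that Lemma \ref{lm:count} applies, and it is enough to estimate $\vol\cC$. We prove the two inequalities for any anchor $u^0\in[0,m]^E$, which includes $\mu\1$. Put $\delta=\min\{1,c_0\omega/2\}$.

\emph{The right inequality.} Choose a constant $c_1\leq c_0/2$ such that $\varepsilon=c_1\omega/m\leq1$. The set $(1-\varepsilon)u^0+\varepsilon m\cB$ is a translate of $c_1\omega\cB$ contained in $\cK_0\cap(u^0+\frac12Q)$. By \eqref{eq:incl}, its sum with $[-\delta,\delta]^E$ lies in $\cC$. So \eqref{eq:M} and Lemma \ref{lm:polytope} give
\[
\log\vol\cC\geq\log M(c_1\omega\cB)-O(\ell)=\ell\log\omega-\int_1^\omega\beta(t)\frac{dt}{t}-O(\ell).
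\]

\emph{The left inequality.} Pick one point $z_i$ of $m\cB$ in each cube of the grid $\omega\mathbb{Z}^E$ which meets $m\cB$. There are $M(\frac m\omega\cB)$ such points, and the sets $z_i+\cC$ lie in $2\cK_1$. By the last inclusion in \eqref{eq:incl} and by \eqref{eq:M}, no point is in more than $C^\ell$ of these sets. With Lemma \ref{lm:count} and \eqref{eq:M},
\[
M\Big(\frac m\omega\cB\Big)\vol\cC\leq C^\ell\vol\cK_1\leq(C\log m)^\ell M(m\cB).
\]
By Lemma \ref{lm:polytope},
\begin{equation}\label{eq:quot}
\log\frac{M(m\cB)}{M(\frac m\omega\cB)}=\ell\log\omega-\int_{m/\omega}^m\beta(t)\frac{dt}{t}+O(\ell),
\end{equation}
and the inequality follows.

\emph{The edge-transitive case.} The set $m\cB+[-\delta,\delta]^E$ lies in $\cK_1$ and has volume at least $\delta^\ell M(m\cB)$. Using a grid of side $c_0\omega/2$, we can cover it by $M(\frac{2m}{c_0\omega}\cB)$ cubes $z+Q$ with $z\in m\cB$. So for one such $z$,
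\[
\vol\big(\cK_1\cap(z+Q)\big)\geq C^{-\ell}M(m\cB)\big/M\big(\tfrac m\omega\cB\big).
\]
As a function of $z$, the left side is invariant under $\Aut H$, and it is log-concave by the Brunn--Minkowski inequality. The bound therefore holds for the average of $z$ over $\Aut H$. By edge-transitivity this average is $\mu\1$. Now \eqref{eq:incl} and \eqref{eq:quot} give the matching lower bound on $\vol\cC$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:exp}}
Define $\cK_t$ and $\pi$ with $K$ as in Lemma \ref{lm:count}. Cover $E$ by $2\Delta$ matchings, extend each to a maximal forest, and average their indicator vectors. This gives $a\in\cB$ with all $a_e\geq1/(2\Delta)$. For exponential weights, $\psi$ is affine on $[0,\infty)$ with slope $(1-\lambda)/\lambda=O(1/m)$, and $\psi(\mu)\leq C$. So $\psi$ is bounded on $[0,2m]$, and $u^0=ma$ is an anchor.

Steps 1--3 of the proof of Theorem \ref{thm:ballot} apply. In Step 4, $T$ is the identity and $\lambda<1$, so \eqref{eq:loss} follows directly from \eqref{eq:l1}. Thus the conclusion of Theorem \ref{thm:ballot} holds. The two inequalities of Theorem \ref{thm:blocks} were also proved for this anchor. Since $\omega$ has order $\log n$, they give
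\[
\log\frac1\pi=\int_1^{\log n}\beta(t)\frac{dt}{t}+O(n\log\log\log n).
\]
Finally, by \eqref{eq:exp}, $\ell x=(n-\kappa)\log n+\ell\log\log n+O(n)$ and $\lambda^{-1}=1+O(1/\log n)$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:gauss}}
In every case $\mu$ has order $\log n$, so $\log\omega=\frac12\log\log n+O(1)$. By Theorem \ref{thm:ballot}, we need to check balance and show that
\[
\log(1/\pi)=\theta\ell\log\omega+O(\ell\log\log\log n).
\]

\emph{Case (a).} Here $\log N(F)=|V(F)|\log n+O(1)$. On $\cK_1$, the sum over each component is therefore confined to an interval of bounded length. As $\rho\leq1/\omega$, we get $\pi\leq C\omega^{-\kappa}$. The polytope $\cB'=\sum_v\conv\{\1_e:e\ni v\}$ has dimension $\ell-\kappa$, and $(\log n)\cB'\subseteq\cK_0$ for large $K$. As in the proof of the right inequality of Theorem \ref{thm:blocks}, $\cC$ contains a translate of $c\omega\cB'+[-c,c]^E$. So $\pi\geq c\omega^{-\kappa}$ by Lemma \ref{lm:vol}.

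\emph{Cases (b), (c), (d).} In these cases $r(E)|F|/\ell\leq r(F)$ for connected $F$, and hence for all $F$. So $H$ is balanced by Lemma \ref{lm:count}. In (b) we have $\beta(t)=b(H)$ for $t\geq|E(H_0)|$, and in (c) we have $\beta\equiv\ell$. In both, the two integrals in Theorem \ref{thm:blocks} equal $\theta\ell\log\omega+O(n)$. In (d), $H$ is edge-transitive and $\beta(t)=\frac nk\max\{1,k-1-t\}$, so
\[
\int_{\sqrt{\log n}}^{\log n}\beta(t)\frac{dt}{t}=n\int_{\sqrt{\log n}}^{\log n}\Big(\frac1k+\1_{\{t\leq k\}}\Big)\frac{dt}{t}+O(n)=\frac{\theta n}{2}\log\log n+O(n).
\]

\emph{Case (e).} We claim that $b(H-D)\leq8|D|$ for nonempty $D$. Consider the forest whose nodes are the blocks and the cut vertices of $H-D$, joined by incidence. For each endpoint of an edge of $D$, mark its node if it is a cut vertex, and otherwise mark its block, if any. At most $2|D|$ nodes are marked. Since $H$ is $2$-connected, all nodes of degree at most $1$ are marked, so at most $2|D|$ nodes have degree $3$ or more. The unmarked nodes of degree $2$ thus form at most $4|D|$ paths. If such a path contained two consecutive blocks, their two outer cut vertices would separate their common vertex from the vertices outside these blocks in $H$. This contradicts $3$-connectivity, and the claim follows.

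Hence $\beta(t)=1$ for $t\geq8$, and $\log(1/\pi)=O(n)$ by Theorem \ref{thm:blocks}. The second part of Theorem \ref{thm:ballot} gives $W_n\geq\ell x-O(n/\lambda)$ w.h.p. The union bound gives $W_n\leq\ell x+n/\lambda$ with probability at least $1-e^{-n}$.

Finally, let $H$ be $d$-regular and $d$-connected. At least $d$ edges leave each nonempty proper vertex set $S$, so $S$ spans at most $\frac d2(|S|-1)$ edges. Thus $\frac2d|F|\leq r(F)+1$ for all $F$, and $H$ is balanced by Lemma \ref{lm:count}. We apply (e) with $\ell=dn/2$ and $\mu=\frac2d\log n+O(1)$.\hfill$\square$

\section{Final remarks}

\subsection{Conclusion}
Pruning asks every edge to reach the same level. The union bound lets the levels vary over a window of width $\omega$, and so collects an entropy of $\log\omega$ per edge. Theorem \ref{thm:ballot} says that the heaviest copy collects the part of this entropy which its subgraphs allow. For factors, Lemma \ref{lm:polytope} shows that each block removes one degree of freedom over the range of scales at which it is counted by $\beta$.

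\subsection{Gaussian weights}
For a balanced bounded-degree factor which is not edge-transitive, the two integrals in Theorem \ref{thm:blocks} may differ. Theorem \ref{thm:ballot} still determines the second-order term, but we have no closed form for $\pi$ in this case. We have not treated unbalanced graphs with Gaussian weights, where different parts of the graph should call for different tilts.

\subsection{Refinements}
Whenever $\ell\to\infty$, the factor $\log\log\mu$ in Theorem \ref{thm:ballot} enters only through the upper bound. We do not know whether it can be removed. The doubling condition on $\Lambda_*$ is needed only in Step 4. It excludes bounded weights, so the refinement asked for in \cite{CLTX} is not addressed here for those.

\begin{thebibliography}{99}

\bibitem{A} D. Aldous, The $\zeta(2)$ limit in the random assignment problem. Random Structures Algorithms 18 (2001), 381--418.

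\bibitem{BDN} S. Bhamidi, P. S. Dey, A. B. Nobel, Energy landscape for large average submatrix detection problems in Gaussian random matrices. Probab. Theory Related Fields 168 (2017), 919--983.

\bibitem{BK} E. Bolthausen, N. Kistler, On a nonhierarchical version of the generalized random energy model, II: ultrametricity. Stochastic Process. Appl. 119 (2009), 2357--2386.

\bibitem{B} M. Bramson, Maximal displacement of branching Brownian motion. Comm. Pure Appl. Math. 31 (1978), 531--581.

\bibitem{CLTX} Y. Cheng, Y. Liu, T. Tkocz, A. Xu, Typical values of extremal-weight combinatorial structures with independent symmetric weights. arXiv:2211.12348.

\bibitem{E} J. Edmonds, Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and their Applications, Gordon and Breach, 1970, 69--87.

\bibitem{EG} E. Eisenberg, D. Gale, Consensus of subjective probabilities: the pari-mutuel method. Ann. Math. Statist. 30 (1959), 165--168.

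\bibitem{FS} E. M. Feichtner, B. Sturmfels, Matroid polytopes, nested sets and Bergman fans. Port. Math. 62 (2005), 437--468.

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, J. Park, Thresholds versus fractional expectation-thresholds. Ann. of Math. 194 (2021), 475--495.

\bibitem{F} A. Frieze, On the value of a random minimum spanning tree problem. Discrete Appl. Math. 10 (1985), 47--56.

\bibitem{F2} A. Frieze, On the independence number of random graphs. Discrete Math. 81 (1990), 171--175.

\bibitem{FPS} A. Frieze, W. Pegden, G. Sorkin, The distribution of minimum-weight cliques and other subgraphs in graphs with random edge weights. SIAM J. Discrete Math. 32 (2018), 2115--2133.

\bibitem{Fu} S. Fujishige, Submodular Functions and Optimization. Second edition, Elsevier, 2005.

\bibitem{LT} M. Lifshits, A. Tadevosian, On the maximum of random assignment process. arXiv:2201.11390.

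\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007), 307--358.

\bibitem{M} B. Maurey, Some deviation inequalities. Geom. Funct. Anal. 1 (1991), 188--197.

\bibitem{MS} G. Mordant, J. Segers, Maxima and near-maxima of a Gaussian random assignment field. arXiv:2004.14722.

\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun, I. Zadik, A second moment proof of the spread lemma. Preprint, 2022.

\bibitem{RS} C. A. Rogers, G. C. Shephard, Convex bodies associated with a given convex body. J. London Math. Soc. 33 (1958), 270--281.

\bibitem{T} M. Talagrand, A new isoperimetric inequality and the concentration of measure phenomenon. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1469, Springer, 1991, 94--124.

\end{thebibliography}

\end{document}
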